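\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}_k}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HF}{(\mathbf{H_F})}

\title{Parameter recovery in contamination mixtures with two known shapes: the cost of a memoryless delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $f=(1-\sum_j\lambda_j)\phi+\sum_{j=1}^k\lambda_j\psi(\cdot-\mu_j)$ on $\RR^d$, where the densities $\phi$ and $\psi$ are known and the shifts lie in a fixed box. For $k=1$ and $\psi=\phi$, Gadat, Kahn, Marteau and Maugis-Rabusseau recover the mixing distribution at the rate $n^{-1/4}$, up to logarithms. We show that this rate does not extend to two different shapes. If $\phi$ is Gaussian and $\psi$ is an exponentially modified Gaussian, the model is identifiable and its minimax rate is $n^{-1/6}$. We also show that this is the worst case. For every pair of densities giving an identifiable model, a minimum distance estimator converges at the rate $n^{-1/(4k+2)}$ or faster in the bounded Lipschitz distance. When $d=1$ or $k=1$, for smooth $\psi$ and outside a boundary case, we determine the minimax rate of every pair: it is $n^{-1/(4k-2)}$, $n^{-1/(4k)}$ or $n^{-1/(4k+2)}$. For $k=1$, under the same conditions, the parametric rate fails exactly when a shift of the contaminant is the baseline plus an independent memoryless delay (zero, geometric or exponential) compatible with the box.
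\end{abstract}

\noindent\textbf{AMS classification.} Primary 62F12, 62C20; secondary 62H30.\\
\textbf{Keywords.} Contamination mixture, deviated model, $\mathbb L^2$ contrast, minimax rate, real-rooted polynomials.

\section{Introduction}

A finite mixture describes a population made of a few homogeneous groups. Its parameters are much harder to estimate than its density, because nearby components can compensate for one another. For a location mixture with $k$ components and a smooth known shape, the minimax rate in Wasserstein distance is $n^{-1/(4k-2)}$; see \cite{HK}, and \cite{WY,DWYZ} for the Gaussian case. Slower rates appear when the derivatives of the kernel satisfy a linear identity \cite{HN}. In infinite mixtures, such identities can destroy identifiability \cite{LBRH}.

In a contamination mixture, one of the groups is a known baseline. Gadat, Kahn, Marteau and Maugis-Rabusseau \cite{GKMM} considered the density $(1-\lambda)\phi+\lambda\phi(\cdot-\mu)$, with parameters that may depend on $n$. Up to logarithms, they obtained the optimal order $n^{-1/2}$ for the two weighted errors
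\begin{equation}\label{eq:losses}
\lambda\|\mu\|\,\|\hat\mu-\mu\|\qquad\text{and}\qquad\|\mu\|^2|\hat\lambda-\lambda|,
\end{equation}
the second one when $\lambda\|\mu\|^2$ is large enough. They also recovered the mixing distribution at the rate $n^{-1/4}$. Their Section 5.1 explains this exponent by a count: a typical mixture model with $p$ parameters should have the rate $n^{-1/(2p)}$.

In \cite{GKMM} the contaminant has the same shape as the baseline. Do, Nguyen, Nguyen and Ho \cite{DNNH} allow a different kernel, with an unknown covariance parameter. They obtain nearly parametric rates under a linear independence condition, called distinguishability, and they also treat the case where the baseline belongs to the kernel family. Do, Ho and Nguyen \cite{DHN} allow several contaminating components with fixed true parameters, under distinguishability or for a baseline that is a finite mixture of the kernel. These works cover shapes that are linearly unrelated and shapes that are built from the same kernel. To our knowledge, the remaining pairs have not been classified.

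One might expect identical shapes to be the least favourable identifiable case. The following example shows otherwise. Let $\phi$ be the standard Gaussian density on $\RR$, and let $\psi$ be the density of $Z+E$, where $Z\sim\phi$ and $E$ is an independent standard exponential variable. Then $\phi=\psi+\psi'$, so that
\[
(1-\lambda)\phi+\lambda\psi(\cdot-\mu)=\phi-\lambda(1+\mu)\psi'+\tfrac12\lambda\mu^2\psi''+O(\lambda|\mu|^3).
\]
The two displayed coefficients take the same values at
\[
(\lambda,\mu)=\Big(\frac12,\,h\Big)\qquad\text{and}\qquad(\lambda,\mu)=\Big(\frac{(1+h)^2}{2},\,-\frac{h}{1+h}\Big).
\]
Both parameters move by an amount of order $h$, while the density moves by $O(h^3)$. This model has two parameters, yet neither can be estimated uniformly faster than $n^{-1/6}$.

The purpose of this paper is to determine how far the conclusions of \cite{GKMM} extend to two known shapes, and to any number $k$ of contaminating components. We work with
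\begin{equation}\label{eq:model}
f_\nu=\Big(1-\sum_{j=1}^k\lambda_j\Big)\phi+\sum_{j=1}^k\lambda_j\psi(\cdot-\mu_j),\qquad \nu=\sum_{j=1}^k\lambda_j\delta_{\mu_j},\quad \mu_j\in[-M,M]^d,
\end{equation}
and we measure errors in the bounded Lipschitz norm $\|\cdot\|_W$. To each pair $(\phi,\psi)$ we attach an explicit integer
\[
s\in\{2k-1,\ 2k,\ 2k+1\}.
\]
With no regularity assumption on the two densities, a smoothed $\mathbb L^2$ contrast gives an estimator $\hat\nu_n$ such that
\begin{equation}\label{eq:intro}
\sup_\nu\EE_\nu\|\hat\nu_n-\nu\|_W\lesssim n^{-1/(2s)}
\end{equation}
whenever the model is identifiable. Otherwise the same bound holds for the identified mixing measure. We prove a matching lower bound when $d=1$ or $k=1$, provided that $\psi$ satisfies a Fisher information condition and that one distinguished shift is not on the boundary of the box. The slowest rate $n^{-1/(4k+2)}$ is attained, for every $k$ and $d$, by a Gaussian baseline and an exponential delay. For this pair and $k=1$, the second bound in \eqref{eq:losses} survives, but the optimal order of the first one becomes $n^{-1/3}$.

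The mechanism has a counterpart in numerical analysis. A finite difference formula for a derivative on $N$ real nodes can be made exact up to degree $N$, but never up to degree $N+1$; see Sadiq and Viswanath \cite{SV}. Our lower bounds use the first half of this statement. Our upper bounds need a stable version of the second half, valid when the nodes cluster at several scales. This is Proposition \ref{prop:key}, the main technical step. The other tools are standard. Minimum distance estimators for mixtures are studied in \cite{HK,WMN}, moment comparison by interpolation comes from \cite{WY}, and the reduction to projections from \cite{DWYZ}.

Section \ref{s:model} introduces the estimator. The classification and the upper bounds are in Section \ref{s:upper}, and the lower bounds in Section \ref{s:lower}. Section \ref{s:disc} discusses examples and limitations. The upper bounds are proved in Section \ref{s:proofs}, using Appendices \ref{s:tec} and \ref{s:ref}. The lower bounds are proved in Appendix \ref{s:lbproofs}.

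\medskip
\noindent\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $\psi_a=\psi(\cdot-a)$. If $S$ is a measure or a Schwartz distribution, $S(F)$ is its action on $F$, and $\cF S(\xi)=S(e^{i\langle\xi,\cdot\rangle})$. Its projection on a unit vector $u$ is $S^u(F)=S(F(\langle u,\cdot\rangle))$. For a signed measure $\sigma$,
\[
\|\sigma\|_W=\sup\{\sigma(F):\ \|F\|_\infty\le1,\ \mathrm{Lip}(F)\le1\}.
\]
For differences of probability measures on a fixed compact set, this norm is equivalent to the Wasserstein distance $W_1$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on $\phi,\psi,k,d,M$. They never depend on $n$ or on the parameters.

\section{A preliminary result on smoothed $\mathbb L^2$ estimation}\label{s:model}

\subsection{Statistical setting and identifiability}

Fix $M>0$ and put $K=[-M,M]^d$. Let $\cN$ be the set of nonnegative measures $\nu$ on $K$ with at most $k$ atoms, no continuous part, and total mass $\Lambda(\nu)\le1$. We observe $X_1,\dots,X_n$, i.i.d.\ with density $f_\nu=(1-\Lambda(\nu))\phi+\psi*\nu$. No separation of the atoms and no lower bound on the weights is assumed. For $k=1$,
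\begin{equation}\label{eq:k1}
\|\lambda\delta_\mu-\lambda'\delta_{\mu'}\|_W\asymp|\lambda-\lambda'|+\lambda\|\mu-\mu'\|,
\end{equation}
where the lower bound follows by testing with $F=1$ and $F=1\wedge\|\cdot-\mu'\|$.

\begin{defi}
A \emph{link} between $\phi$ and $\psi$ is a real distribution $T$ with finite support, that is, a finite combination of Dirac masses and their derivatives, such that $\cF\phi=\cF\psi\cdot\cF T$. The pair is \emph{degenerate} if it has a link which is a signed measure on $K$ with at most $k$ positive atoms and at most $k$ negative atoms.
\end{defi}

Since $\cF T$ is entire and $\cF\psi$ does not vanish near the origin, a pair has at most one link, and $T(1)=1$. When there is no link, we set $T=0$.

\begin{prop}\label{prop:id}
The map $\nu\mapsto f_\nu$ is injective on $\cN$ if and only if the pair is not degenerate.
\end{prop}

The proof is in Appendix \ref{s:tec}. We define the target of estimation by
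\[
G_\nu=\nu\quad\text{for a non-degenerate pair},\qquad G_\nu=\nu+(1-\Lambda(\nu))T\quad\text{for a degenerate pair}.
\]
In the second case $f_\nu=\psi*G_\nu$, so $G_\nu$ is always identified. The model of \cite{GKMM} has $T=\delta_0$. It is degenerate because a contaminant at $\mu=0$ is invisible, and $G_\nu$ is then the mixing distribution considered there.

\subsection{Estimation strategy and risk bound}

Let $\gamma$ be the standard Gaussian density on $\RR^d$. For a finite signed measure $g$, put $\|g\|_\gamma=\|g*\gamma\|_2$. With $P_n$ the empirical measure, let
\begin{equation}\label{eq:est}
\hat\nu_n\in\arg\min_{\nu\in\cN}\|f_\nu-P_n\|_\gamma .
\end{equation}
The criterion is continuous on a compact set of parameters, so a measurable minimizer exists. This is the contrast of \cite{GKMM} after smoothing. It requires no knowledge of the link.

\begin{theo}\label{th:risk}
For all densities $\phi,\psi$ and all $\nu\in\cN$, we have $\EE_\nu\|f_{\hat\nu_n}-f_\nu\|_\gamma^2\le4/n$.
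\end{theo}

For $\nu,\nu'\in\cN$ we use throughout the notation
\[
\sigma=\nu-\nu',\qquad c=\sigma(1)=\Lambda(\nu)-\Lambda(\nu'),\qquad\Delta=\|f_\nu-f_{\nu'}\|_\gamma ,
\]
so that $f_\nu-f_{\nu'}=\psi*\sigma-c\phi$. The next result, proved in Appendix \ref{s:tec}, shows that the shapes matter only through their link.

\begin{prop}\label{prop:mom}
Let $B$ be a cube centred at the origin that contains $K$ and the support of $T$. There are $J$ and $C$ such that, for all $\nu,\nu'\in\cN$ and all smooth $F$,
\begin{equation}\label{eq:mom}
|(\sigma-cT)(F)|\le C\Delta\,\|F\|_{\mathcal C^J(B)} .
\end{equation}
\end{prop}

\section{Estimation of the parameters}\label{s:upper}

\subsection{The three types of pairs}

For a support point $p$ of the link, let $T_p$ be the part of $T$ carried by $p$, and let $r_p$ be its order. Its leading coefficient in the direction $u$ is
\[
\tau_p(u)=T_p\big(\langle u,\cdot-p\rangle^{r_p}\big).
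\]
This is a nonzero homogeneous polynomial in $u$. If $r_p=0$, it is simply the mass $\tau_p$ of the atom.

\begin{defi}\label{def:type}
The \emph{exponent} $s$ of the pair $(\phi,\psi)$ is defined as follows.
\begin{itemize}
\item \textbf{Type I}, $s=2k+1$. The link has a single support point $a\in K$, and $1\le r_a\le2k-1$.
\item \textbf{Type II}, $s=2k$. One of the following holds.
\begin{itemize}
\item[(a)] $T=\delta_a$ with $a\in K$.
\item[(b)] The link has exactly two support points $a,b\in K$, with $r_b=0$ and $1\le r_a\le2k-2$. If $r_a=2k-2$, we also require $\tau_b\,\tau_a(u)\le0$ for all $u$.
\end{itemize}
\item \textbf{Type III}, $s=2k-1$. All other pairs, including those with no link.
\end{itemize}
\end{defi}

\subsection{Consistency rates}

\begin{theo}\label{th:upper}
Let $\phi,\psi$ be any two densities on $\RR^d$, with exponent $s$. Then
\begin{equation}\label{eq:inverse}
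\|G_\nu-G_{\nu'}\|_W^{\,s}\le C\|f_\nu-f_{\nu'}\|_\gamma\qquad\text{for all }\nu,\nu'\in\cN .
\end{equation}
Consequently,
\[
\sup_{\nu\in\cN}\EE_\nu\|G_{\hat\nu_n}-G_\nu\|_W^{2s}\le\frac Cn .
\]
For a pair of type I, the total proportion satisfies
\[
\sup_{\nu\in\cN}\EE_\nu|\Lambda(\hat\nu_n)-\Lambda(\nu)|\le Cn^{-r_a/(4k+2)} .
\]
\end{theo}

Since $\|g\|_\gamma\le\min(\|g\|_1,\|g\|_2)$, inequality \eqref{eq:inverse} also converts the density risk of any other estimator with values in the model into a parameter risk. It plays the role of Theorem 5.1 of \cite{GKMM}. The rates for pairs with no link and for type II(a) are those one expects from \cite{HK,GKMM,DNNH}. What is new is the treatment of links that contain derivatives, and the fact that the list is complete.

With one contaminating component, the classification has a probabilistic form.

\begin{cor}\label{cor:k1}
Let $k=1$ and $Z\sim\phi$. Exactly one of the following holds.
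\begin{itemize}
\item[$(i)$] $\psi_a=\phi$ for some $a\in K$. This is the model of \cite{GKMM}, and $s=2$.
\item[$(ii)$] $\psi_a$ is the density of $Z+\Gamma v$, where $v\ne0$, $a\in K$, $a+v\in K$, and $\Gamma$ is independent of $Z$ with $\mathbb P(\Gamma=j)=(1-\theta)\theta^j$ for $j\ge0$ and some $\theta\in(0,1)$. The model is not identifiable.
\item[$(iii)$] $\psi_a$ is the density of $Z+Ev$, where $v\ne0$, $a\in K$, and $E$ is an independent standard exponential variable. The model is identifiable, and $s=3$.
\item[$(iv)$] None of the above holds, and
$\sup_{\lambda,\mu}\EE[(\hat\lambda_n-\lambda)^2+\lambda^2\|\hat\mu_n-\mu\|^2]\le C/n$.
\end{itemize}
\end{cor}

In case $(iii)$ the errors can be weighted as in \eqref{eq:losses}.

\begin{theo}\label{th:weighted}
In case $(iii)$ of Corollary \ref{cor:k1}, for every $\beta\in[0,2]$,
\[
\sup_{(\lambda,\mu)\in[0,1]\times K}\EE\Big[\|\mu-a\|^{2\beta}\big\{(\hat\lambda_n-\lambda)^2+\lambda^2\|\hat\mu_n-\mu\|^2\big\}\Big]\le Cn^{-(1+\beta)/3}.
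\]
\end{theo}

\section{Lower bounds}\label{s:lower}

The lower bounds need some regularity of the contaminant.

\paragraph{Assumption $\HF$} \textit{The density $\psi$ is positive and belongs to $\mathcal C^{2k+1}(\RR^d)$. For some $\eta>0$ and all $|\alpha|\le2k+1$,}
\[
\sup_{\|y\|\le\eta}\int\frac{|\partial^\alpha\psi(x-y)|^2}{\psi(x)}\,dx<\infty .
\]

Gaussian densities satisfy $\HF$. By the Cauchy--Schwarz inequality, so does the convolution of a Gaussian density with any probability measure.

\subsection{Any number of contaminating components}

For types I and II, we call $T_a$ \emph{directional} if there is a unit vector $u$ such that
\begin{equation}\label{eq:dir}
T_a(F)=\sum_{j=0}^{r_a}t_j\,\frac{\partial_u^jF(a)}{j!}.
\end{equation}
This is automatic when $d=1$ or $r_a\le1$, and hence when $k=1$.

\begin{theo}\label{th:lower}
Assume $\HF$. The infima below are over all estimators.
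\begin{itemize}
\item[$(i)$] For every pair, $\inf_{\hat G}\sup_{\nu\in\cN}\EE_\nu\|\hat G-G_\nu\|_W\ge C^{-1}n^{-1/(4k-2)}$.
\item[$(ii)$] Suppose that the pair is of type I or II, that $a$ is interior to $K$, and that $T_a$ is directional. Then
\[
\inf_{\hat G}\sup_{\nu\in\cN}\EE_\nu\|\hat G-G_\nu\|_W\ge C^{-1}n^{-1/(2s)} .
\]
For type I, moreover, $\inf_{\hat\Lambda}\sup_{\nu}\EE_\nu|\hat\Lambda-\Lambda(\nu)|\ge C^{-1}n^{-r_a/(4k+2)}$.
\end{itemize}
\end{theo}

Thus, if $d=1$ or $k=1$, if $\HF$ holds and if $a\notin\partial K$ for types I and II, the minimax risk is of exact order $n^{-1/(2s)}$.

\subsection{The two-component model}

\begin{theo}\label{th:lowerw}
In case $(iii)$ of Corollary \ref{cor:k1}, assume $\HF$ and that $a$ is interior to $K$. For every $\beta\in[0,2]$, each of
\[
\inf_{\hat\mu}\sup_{\lambda,\mu}\EE\big[\lambda^2\|\mu-a\|^{2\beta}\|\hat\mu-\mu\|^2\big]
\qquad\text{and}\qquad
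\inf_{\hat\lambda}\sup_{\lambda,\mu}\EE\big[\|\mu-a\|^{2\beta}(\hat\lambda-\lambda)^2\big]
\]
is at least $C^{-1}n^{-(1+\beta)/3}$.
\end{theo}

Take $a=0$. The loss for $\lambda$ in Theorem 3.2 of \cite{GKMM} corresponds to $\beta=2$, and its minimax risk is still of order $1/n$. The loss for $\mu$ in their Theorem 3.1 corresponds to $\beta=1$, and its minimax risk is now of order $n^{-2/3}$.

\section{Discussion}\label{s:disc}

\subsection{Counting parameters}

For $d=1$ the model has $2k$ parameters, and the count of \cite{GKMM} predicts $s=2k$. Our results show that the count can err in either direction, by at most one.

Let $\phi=\gamma$ on $\RR$, and let $\psi$ be its convolution with a Gamma law of shape $m>0$ and scale $1$. Then $\cF\phi/\cF\psi=(1-i\xi)^m$. If $m$ is an integer, there is a link of order $m$ at the origin. Otherwise the ratio has no entire extension, and there is no link. The minimax rate is therefore $n^{-1/(4k+2)}$ for $m\in\{1,\dots,2k-1\}$, and $n^{-1/(4k-2)}$ for every other $m>0$. The value $m=0$, which means no delay, gives $n^{-1/(4k)}$.

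For an example of type II(b), take $k\ge2$ and $m=1$, and replace the baseline by $\frac12\gamma+\frac12\psi_b$ with $b\in K\setminus\{0\}$. In any dimension, adding $Ev$ with $v\neq0$ to a Gaussian vector gives a directional pair of type I. Hence the universal bound $n^{-1/(4k+2)}$ cannot be improved for any $k$ or $d$.

\subsection{Pairs close to an exceptional pair}

Pairs of type I are special, but the slow rate is also felt by their neighbours, over a long range of sample sizes.

\begin{prop}\label{prop:near}
Let $(\phi,\psi)$ be of type I and satisfy the assumptions of Theorem \ref{th:lower}$(ii)$. For any density $\tilde\phi$, put
\[
\zeta^2=\sup_{\|y\|\le\eta}\int\frac{(\tilde\phi-\phi)^2(x)}{\psi(x-a-y)}\,dx .
\]
In the model with shapes $(\tilde\phi,\psi)$,
\[
\inf_{\hat\nu}\sup_{\nu\in\cN}\EE_\nu\|\hat\nu-\nu\|_W\ge C^{-1}\min\big\{n^{-1/(4k+2)},\,(\zeta^2n)^{-1/(2r_a)}\big\},
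\]
where $C$ does not depend on $\tilde\phi$.
\end{prop}

For $k=1$, the lower bound $n^{-1/6}$ thus persists as long as $n\le\zeta^{-3}$.

\subsection{What is not determined}

For types I and II we do not identify the exact rate when $a\in\partial K$, or when $d,k\ge2$ and $T_a$ is not directional. Under $\HF$ it then lies between $n^{-1/(4k-2)}$ and $n^{-1/(2s)}$. Without $\HF$, only the upper bounds are asserted. Their constants come from compactness and are not uniform in the shapes. Proposition \ref{prop:near} shows that they cannot be.

\section{Proofs of the upper bounds}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:risk}}

By \eqref{eq:est} and the triangle inequality, $\|f_{\hat\nu_n}-f_\nu\|_\gamma\le2\|P_n-f_\nu\|_\gamma$. The function $P_n*\gamma$ is the average of the i.i.d.\ elements $\gamma(\cdot-X_i)$ of $\mathbb L^2$, whose mean is $f_\nu*\gamma$. Hence $\EE\|P_n-f_\nu\|_\gamma^2\le\|\gamma\|_2^2/n\le1/n$. \qed

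\subsection{Proof of Theorem \ref{th:upper}}

We prove \eqref{eq:inverse} and, for type I,
\begin{equation}\label{eq:cbound}
|c|\le C\Delta^{r_a/(2k+1)} .
\end{equation}
The risk bounds then follow from Theorem \ref{th:risk} and Jensen's inequality. The left-hand sides are bounded, so we may assume that $\Delta$ is below a small constant. Note that $\sigma$ and its projections have total variation at most $2$ and at most $k$ atoms of each sign.

\paragraph{Step 1: the case $|c|\le C\Delta$.}
By \eqref{eq:mom}, the moments of $\sigma$ up to order $2k-1$ are then $O(\Delta)$. Lemmas \ref{lem:slice} and \ref{lem:base} give $\|\sigma\|_W\le C\Delta^{1/(2k-1)}$. Since $G_\nu-G_{\nu'}$ equals $\sigma$ or, for a degenerate pair, $\sigma-cT$, both \eqref{eq:inverse} and \eqref{eq:cbound} hold.

This case always occurs in the following three situations.
\begin{itemize}
\item There is no link. Take $F=1$ in \eqref{eq:mom}.
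\item The link has a support point $p\notin K$. Take $F$ supported in a small ball around $p$, with $T(F)\ne0$. Then $\sigma(F)=0$.
\item The link is a measure with more than $k$ atoms of the same sign. Surround the atoms of $T$ by disjoint balls, and let $F_p\ge0$ be a smooth function supported in the ball around $p$, with $F_p(p)=1$. If $c\ne0$, one of these more than $k$ atoms, say $p$, has in its ball no atom of $\sigma$ with the sign of $c\tau_p$. Then $|(\sigma-cT)(F_p)|\ge|c\tau_p|$.
\end{itemize}
From now on, the link is carried by $K$, and either the pair is degenerate or some $r_p$ is positive.

\paragraph{Step 2: projection and localization.}
Let $O$ be the set of unit vectors $u$ that separate the support points of $T$ and satisfy $\tau_p(u)\ne0$ for all $p$. It is open and dense. For $u\in O$, the projection $T_p^u$ has order exactly $r_p$. Let $\cU\subset O$ be the finite set given by Lemma \ref{lem:slice} for measures with at most $4k$ atoms. It suffices to bound $\|(G_\nu-G_{\nu'})^u\|_W$ for each $u\in\cU$.

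Fix $u\in\cU$. Choose $\rho>0$ so small that the intervals of radius $\rho$ around the points $\langle u,p\rangle$ are disjoint, and that Proposition \ref{prop:key} applies, after translation, to each $T_p^u$ of positive order. Let $0\le\chi_p\le1$ be smooth, supported in the interval around $\langle u,p\rangle$, and equal to $1$ near its centre. Write
\[
\sigma^u=\sigma_*+\sum_p\sigma_p,\qquad\sigma_p=\chi_p\sigma^u .
\]
By \eqref{eq:mom}, the moments of $\sigma_*$ and of $\sigma_p-cT_p^u$, up to any fixed order, are $O(\Delta)$.

Let $N_p$ be the number of atoms of $\sigma_p$. If $N_p\le r_p$ for some $p$, then $|c|\le C\Delta$. This is immediate for $r_p=0$, and is Proposition \ref{prop:key}$(i)$ otherwise. Step 1 then concludes. We may therefore assume that $N_p\ge r_p+1$ for every $p$. Since $\sum_pN_p\le2k$, we get
\begin{equation}\label{eq:budget}
r_p+1\le N_p\le n_p:=2k-\sum_{p'\ne p}(r_{p'}+1).
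\end{equation}

\paragraph{Step 3: bounds on the pieces.}
Lemma \ref{lem:base} and Proposition \ref{prop:key}$(iii)$ give
\begin{align*}
\|\sigma_*\|_W&\le C\Delta^{1/(2k-1)},\\
\|\sigma_p-cT^u_p\|_W&\le C\Delta^{1/n_p}&&\text{if }r_p=0,\\
\|\sigma_p\|_W\le C\Delta^{1/(n_p+1)},\qquad|c|&\le C\Delta^{r_p/(n_p+1)}&&\text{if }r_p\ge1 .
\end{align*}
The last inequality proves \eqref{eq:cbound}.

Suppose that the pair is degenerate. Summing the first two lines bounds $\|(\sigma-cT)^u\|_W$. We have $n_p=2k$ if $T$ is a single Dirac mass, and $n_p\le2k-1$ otherwise. This gives \eqref{eq:inverse}.

Suppose now that some order is positive. Points of order zero then have $n_p\le2k-2$, and summing the three lines yields
\[
\|\sigma^u\|_W\le C\Delta^{1/s'},\qquad s'=\max\Big\{2k-1,\ \max_{p:\,r_p\ge1}(n_p+1)\Big\}.
\]
By \eqref{eq:budget}, $s'=2k+1$ occurs only for type I. Likewise, $s'=2k$ occurs only if there are two support points $a,b$, with $r_b=0$ and $1\le r_a\le2k-2$. Hence $s'\le s$, except when the sign condition of type II(b) fails.

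\paragraph{Step 4: the excluded sign.}
It remains to treat $r_b=0$ and $r_a=2k-2\ge1$, when $\tau_b\tau_a(u)>0$ for some $u$. We choose $\cU$ inside the nonempty open subset of $O$ where this inequality holds. By \eqref{eq:budget}, $N_a=2k-1$ and $N_b=1$.

Centre the line at $\langle u,a\rangle$. Write $\sigma_a=\sum_iw_i\delta_{y_i}$ and $q(x)=\prod_i(x-y_i)$. The polynomial $q(x)/(x-y_i)$ is monic of degree $r_a$, and its other coefficients are $O(\rho)$. Testing $\sigma_a-cT_a^u$ against it, and $\sigma_b-cT^u_b$ against $1$, we get
\[
w_i\,q'(y_i)=c\,\big(\tau_a(u)+O(\rho)\big)+O(\Delta),\qquad\sigma_b(1)=c\tau_b+O(\Delta).
\]
Exactly $k$ of the numbers $q'(y_i)$ are positive. If $\rho$ is small and $|c|>C\Delta$ with $C$ large, then $k$ atoms of $\sigma_a$ and the atom of $\sigma_b$ all have the sign of $c\tau_b$. This is impossible. Hence $|c|\le C\Delta$, and Step 1 applies. \qed

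\subsection{Proofs of Corollary \ref{cor:k1} and Theorem \ref{th:weighted}}

Let $k=1$, and recall that $T(1)=1$. A degenerate link is either $\delta_a$ or $(\delta_a-\theta\delta_{a+v})/(1-\theta)$ with $0<\theta<1$. A link of type I has the form $T(F)=F(a)-\langle v,\nabla F(a)\rangle$ with $v\ne0$. In these three cases, $\cF\psi_a$ equals $\cF\phi$ multiplied by
\[
1,\qquad\frac{1-\theta}{1-\theta e^{i\langle\xi,v\rangle}},\qquad\frac1{1-i\langle\xi,v\rangle},
\]
respectively, and conversely. These are cases $(i)$--$(iii)$, which are exclusive because the link is unique. Type II(b) is empty for $k=1$, so every other pair is non-degenerate with $s=1$. Theorem \ref{th:upper} and \eqref{eq:k1} complete the proof of the corollary.

For Theorem \ref{th:weighted}, take $a$ as the origin of the coordinates. Let $\nu=\lambda\delta_\mu$, $\nu'=\lambda'\delta_{\mu'}$ and $\ell=|c|+\lambda\|\mu-\mu'\|$. By \eqref{eq:inverse}, $\ell\le C\Delta^{1/3}$. Apply \eqref{eq:mom} to $F(x)=\|x\|^2\langle x-\mu',w\rangle$, where $w$ is a unit vector in the direction of $\mu-\mu'$. Since $T(F)=0$,
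\begin{equation}\label{eq:w1}
\lambda\|\mu\|^2\|\mu-\mu'\|\le C\Delta .
\end{equation}
Next, write $\sigma-cT=\lambda(\delta_\mu-\delta_{\mu'})+c(\delta_{\mu'}-T)$. The distribution $\delta_{\mu'}-T$ takes the value $\|\mu'\|^2$ on $\|x\|^2$, and the value $\langle v,\mu'\rangle+\|v\|^2$ on $\langle v,x\rangle$. One of these two values is at least $\|v\|^2/4$. So \eqref{eq:mom} gives $|c|\le C(\Delta+\lambda\|\mu-\mu'\|)$, and \eqref{eq:w1} then gives $\|\mu\|^2\ell\le C\Delta$. Therefore
\[
\|\mu\|^\beta\ell=(\|\mu\|^2\ell)^{\beta/2}\,\ell^{1-\beta/2}\le C\Delta^{(1+\beta)/3}.
\]
We take $\nu'=\hat\nu_n$, square, and conclude by Theorem \ref{th:risk} and Jensen's inequality. \qed

\appendix

\section{Technical results}\label{s:tec}

\subsection{Identifiability}

\begin{proof}[Proof of Proposition \ref{prop:id}]
The equality $f_\nu=f_{\nu'}$ means that $\psi*\sigma=c\phi$. If $c=0$, then $\cF\sigma$ vanishes near the origin, and $\sigma=0$. If $c\ne0$, then $\sigma/c$ is a link and the pair is degenerate. Conversely, let $T=T^+-T^-$ be a degenerate link. For small $t>0$, the measures $tT^+$ and $tT^-$ are distinct elements of $\cN$ that give the same density.
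\end{proof}

\subsection{From densities to moments}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
Choose $N$ such that every $S=\sigma-cT$ has at most $N$ support points and order less than $N$. Put $J=dN^2$ and $\mathfrak m(S)=\max_{|\alpha|\le J}|S(x^\alpha)|$.

In each variable, take as nodes the corresponding coordinates of the support points of $S$, each with multiplicity $N$. Let $P$ be the tensor product Hermite interpolant of $F$ at these nodes. Then $S(F)=S(P)$ and $\deg P\le J$. The coefficients of $P$ in the Newton basis are mixed divided differences, which are bounded by $\|F\|_{\mathcal C^J(B)}$. Hence
\begin{equation}\label{eq:interp}
|S(F)|\le C\,\mathfrak m(S)\,\|F\|_{\mathcal C^J(B)} .
\end{equation}

It remains to show that $\mathfrak m(S)\le C\Delta$. If not, there is a sequence with $\Delta_l/\mathfrak m(S_l)\to0$. By \eqref{eq:interp}, $S_l/\mathfrak m(S_l)$ is bounded in the dual of $\mathcal C^J(B)$. Along a subsequence, the support points converge, and $S_l/\mathfrak m(S_l)$ converges weakly-$*$ to some $S_\infty$. This limit has finite support and $\mathfrak m(S_\infty)=1$. The Fourier transforms converge pointwise.

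If there is a link, $\cF(f_\nu-f_{\nu'})=\cF\psi\cdot\cF S$. Plancherel's formula and Fatou's lemma give $\cF\psi\cdot\cF S_\infty=0$. Then $\cF S_\infty$ vanishes near the origin, which contradicts $\mathfrak m(S_\infty)=1$.

If there is no link, $S=\sigma$ and the same argument gives $\cF\psi\cdot\cF S_\infty=S_\infty(1)\,\cF\phi$. If $S_\infty(1)=0$, we reach the same contradiction. Otherwise $S_\infty/S_\infty(1)$ is a link, which is again a contradiction.
\end{proof}

\subsection{Reduction to dimension one}

The following is a variant of Lemma 3.1 of \cite{DWYZ}, with a fixed set of directions.

\begin{lemma}\label{lem:slice}
Let $N\ge1$, and let $O$ be a nonempty open subset of the unit sphere. There are a finite set $\cU\subset O$ and a constant $C$ such that $\|\sigma\|_W\le C\max_{u\in\cU}\|\sigma^u\|_W$ for every signed measure $\sigma$ carried by at most $N$ points.
\end{lemma}

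\begin{proof}
Take $(d-1)\binom N2+1$ vectors of $O$, any $d$ of which are linearly independent. There is $\kappa\in(0,1]$ such that, for every $z\ne0$, at most $d-1$ of them satisfy $|\langle u,z\rangle|<\kappa\|z\|$. So one $u\in\cU$ satisfies $|\langle u,x-y\rangle|\ge\kappa\|x-y\|$ for all atoms $x,y$ of $\sigma$. On the atoms, a $1$-Lipschitz function bounded by $1$ is then a $\kappa^{-1}$-Lipschitz function of $\langle u,x\rangle$. It extends to $\RR$ with the same two bounds.
\end{proof}

\section{Refinement of a moment comparison inequality}\label{s:ref}

In this appendix $d=1$. We write $F[x_0,\dots,x_j]$ for divided differences, with repeated nodes allowed. They are bounded by $\|F^{(j)}\|_\infty/j!$ on the convex hull of the nodes. In particular, the polynomial interpolating $F$ at $N$ points of a fixed interval has coefficients $O(\|F\|_{\mathcal C^{N-1}})$.

\subsection{The classical inequality}

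The next lemma is essentially known \cite{HK,WY}. We include the proof because the refinement builds on it.

\begin{lemma}\label{lem:base}
Let $N\ge2$. Let $\sigma$ be a signed measure with total variation at most $V$, carried by at most $N$ points of $[-R,R]$. If $|\sigma(x^j)|\le\varepsilon\le1$ for $0\le j\le N-1$, then $\|\sigma\|_W\le C\varepsilon^{1/(N-1)}$, where $C=C(N,R,V)$.
\end{lemma}

\begin{proof}
Let $F$ be $1$-Lipschitz and bounded by $1$, and let $0<h\le1$. Mollifying at scale $h$ gives $F_h$ with $\|F-F_h\|_\infty\le h$ and $\|F_h\|_{\mathcal C^{N-1}}\le Ch^{2-N}$. Replacing $F_h$ by its interpolant at the atoms yields $|\sigma(F)|\le Vh+C\varepsilon h^{2-N}$. Optimize in $h$.
\end{proof}

\subsection{Symmetric functions of real nodes}

Let $y_1,\dots,y_N$ be real, with $|y_1|\ge\dots\ge|y_N|$. Denote by $e_l$ their elementary symmetric functions, and put $\pi_l=|y_1\cdots y_l|$. By convention $e_0=\pi_0=1$, and $e_l=\pi_l=0$ for $l>N$. Clearly $|e_l|\le\binom Nl\pi_l$. Cancellation can make one $e_l$ much smaller than $\pi_l$, but not two consecutive ones.

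\begin{lemma}\label{lem:real}
There is $\kappa_N>0$ such that, for $0\le m\le N-1$,
\[
|e_{m+1}|+|y_{m+1}|\,|e_m|\ge\kappa_N\,\pi_{m+1}.
\]
\end{lemma}

\begin{proof}
The case $y_{m+1}=0$ is trivial. Otherwise, by homogeneity, we may assume $|y_{m+1}|=1$. Put $a_i=1/y_i$ for $i\le m$, and
\[
A(z)=\prod_{i\le m}(z+a_i)\prod_{i>m}(1+y_iz)=\sum_lA_lz^l .
\]
Then $|A_l|=|e_l|/\pi_m$ and $\pi_{m+1}=\pi_m$. We must bound $|A_m|+|A_{m+1}|$ from below.

Let the parameters range over the compact set defined by $|a_i|\le1$ for $i\le m$, $|y_{m+1}|=1$, and $|y_i|\le1$ for $i>m+1$. On this set, $A$ has only real roots, has degree at least $m+1$, and vanishes at $0$ to order at most $m$. By Rolle's theorem, a root of multiplicity $j\ge2$ of the derivative of a real-rooted polynomial is a root of multiplicity $j+1$ of that polynomial. If $A_m=A_{m+1}=0$, then $0$ is a multiple root of $A^{(m)}$, hence a root of $A$ of order at least $m+2$. This is impossible, and compactness gives the bound.
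\end{proof}

\subsection{Main inequality}

Let $T(F)=\sum_{j=0}^rt_jF^{(j)}(0)/j!$, with $r\ge1$ and $t_r\ne0$. If $\sigma$ has $N$ atoms, plain Hermite interpolation controls $(\sigma-cT)(F)$ by $N+r$ derivatives of $F$. We show that $N+1$ derivatives suffice, whatever the order $r$.

\begin{prop}\label{prop:key}
Fix $N_0$. There are $\rho\in(0,1]$ and $C$, depending only on $T$ and $N_0$, with the following property. Let $\sigma$ be a signed measure with total variation at most $2$, carried by $N\le N_0$ distinct points of $[-\rho,\rho]$. Let $c\in\RR$, and suppose that
\[
|(\sigma-cT)(x^j)|\le\varepsilon\le1\qquad\text{for }0\le j\le\max(N+1,r).
\]
\begin{itemize}
\item[$(i)$] If $N\le r$, then $|c|\le C\varepsilon$.
\item[$(ii)$] If $N>r$, then $|(\sigma-cT)(F)|\le C\varepsilon\|F\|_{\mathcal C^{N+1}([-1,1])}$ for all smooth $F$.
\item[$(iii)$] If $N>r$, then $|c|\le C\varepsilon^{r/(N+1)}$ and $\|\sigma\|_W\le C\varepsilon^{1/(N+1)}$.
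\end{itemize}
\end{prop}

\begin{proof}
We may assume $\varepsilon>0$. Order the points so that $|y_1|\ge\dots\ge|y_N|$, and let $q(x)=\prod_i(x-y_i)$. The measure $\sigma$ vanishes on multiples of $q$. The constants in the $O(\cdot)$ terms below do not depend on $\rho$.

\medskip\noindent\emph{Proof of $(i)$.}
We have $|cT(x^{r-N}q)|\le C\varepsilon$ and $T(x^{r-N}q)=t_r+O(\rho)$. Take $\rho$ small.

\medskip\noindent\emph{Proof of $(ii)$.}
Let $m=N-r\ge1$. Expanding $q$ gives
\begin{equation}\label{eq:expand}
T(x^jq)=\pm t_r\,e_{m+j}+O(\pi_{m+j+1}),\qquad0\le j\le r .
\end{equation}
By Lemma \ref{lem:real}, and since $|y_{m+1}|\pi_{m+1}+\pi_{m+2}\le2\rho\,\pi_{m+1}$,
\[
|T(xq)|+|y_{m+1}|\,|T(q)|\ge\big(\kappa_N|t_r|-C\rho\big)\pi_{m+1}.
\]
The polynomials $q$ and $xq$ have degree at most $N+1$, so $|cT(q)|+|cT(xq)|\le C\varepsilon$. For small $\rho$ we obtain $|c|\pi_{m+1}\le C\varepsilon$. The ordering of the nodes implies $\pi_{m+j}\le\pi_{m+1}\pi_{j-1}$. Hence \eqref{eq:expand} gives
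\begin{equation}\label{eq:gain}
|cT(q)|\le C\varepsilon,\qquad|cT(x^jq)|\le C\varepsilon\,\pi_{j-1}\quad(1\le j\le r).
\end{equation}

Write $F=P+qH$, where $P$ interpolates $F$ at the nodes and $H(x)=F[y_1,\dots,y_N,x]$. The Taylor coefficients of $H$ at the origin are $H_j=F[y_1,\dots,y_N,0^{(j+1)}]$, where $0^{(l)}$ means that $0$ is repeated $l$ times. Thus
\begin{equation}\label{eq:split}
(\sigma-cT)(F)=(\sigma-cT)(P)-\sum_{j=0}^rH_j\,cT(x^jq).
\end{equation}
The first term is $O(\varepsilon\|F\|_{\mathcal C^{N-1}})$, and $|H_0|\le\|F\|_{\mathcal C^N}$. For $1\le j\le r$ we use the recurrence
\[
F[y_i,\dots,y_N,0^{(l)}]=\frac{F[y_i,\dots,y_N,0^{(l-1)}]-F[y_{i+1},\dots,y_N,0^{(l)}]}{y_i}.
\]
Apply it $j-1$ times in succession, starting from $H_j$. At the $t$-th step, at least one zero is still present, and the divisor is $y_i$ for some $i\le t$. Its modulus is at least $|y_t|$, which is positive because $t<N$ and the nodes are distinct. At the end there are $2^{j-1}$ divided differences, each on $N+2$ nodes. Therefore
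\[
\pi_{j-1}|H_j|\le2^{j-1}\|F\|_{\mathcal C^{N+1}} .
\]
Inserting this bound and \eqref{eq:gain} in \eqref{eq:split} proves $(ii)$.

\medskip\noindent\emph{Proof of $(iii)$.}
Let $h=\varepsilon^{1/(N+1)}$. Fix a smooth compactly supported $\varphi$ with $\varphi(z)=z^r$ near $0$, and take $F=h^r\varphi(\cdot/h)$. Then $T(F)=t_r$, $|\sigma(F)|\le Ch^r$ and $\|F\|_{\mathcal C^{N+1}}\le Ch^{r-N-1}$. By $(ii)$, $|c|\le Ch^r$. In particular, $|\sigma(1)|\le|ct_0|+\varepsilon\le Ch$.

Now let $F$ be $1$-Lipschitz and bounded by $1$. The function
\[
x\longmapsto F\big(\mathrm{sign}(x)(|x|-2h)_+\big)-F(0)
\]
is $1$-Lipschitz and vanishes on $[-2h,2h]$. Mollify it with a kernel supported in $[-h,h]$. The result $F_h$ vanishes near $0$, and satisfies $\|F-F(0)-F_h\|_\infty\le3h$ and $\|F_h\|_{\mathcal C^{N+1}}\le Ch^{-N}$. Since $T(F_h)=0$, part $(ii)$ gives
\[
|\sigma(F)|\le|\sigma(1)|+6h+C\varepsilon h^{-N}\le Ch .\qedhere
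\]
\end{proof}

\section{Proofs of the lower bounds}\label{s:lbproofs}

\subsection{A two-point bound}

We use Le Cam's method (see \cite[Chapter 2]{Tsy}). Suppose that $\chi^2:=\int(f_\nu-f_{\nu'})^2/f_\nu\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Hence, for any parameter $\vartheta$ in a normed space and any estimator,
\begin{equation}\label{eq:lecam}
\EE_\nu\|\hat\vartheta-\vartheta(\nu)\|+\EE_{\nu'}\|\hat\vartheta-\vartheta(\nu')\|\ge\tfrac12\|\vartheta(\nu)-\vartheta(\nu')\| .
\end{equation}

\begin{lemma}\label{lem:chi}
Assume $\HF$, and let $1\le s\le2k+1$. Let $u$ be a unit vector, and let $x_i=a+hz_iu$ with $|z_i|\le C_0$. Suppose that
\[
f_\nu-f_{\nu'}=\psi*S,\qquad S=\sum_iw_i\delta_{x_i}-S_0,
\]
where $\sum_i|w_i|\le2$ and $S_0(F)$ is a combination of the $\partial_u^jF(a)$ with $j<s$. Suppose also that $S$ vanishes on polynomials of degree less than $s$, and that $\nu(\{x_{i_0}\})\ge1/C_0$ for some $i_0$. Then $\chi^2\le Ch^{2s}$ for all small $h$.
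\end{lemma}

\begin{proof}
The derivatives of $\psi$ involved are integrable by $\HF$, so $\psi*S$ may be computed pointwise. Expand $t\mapsto\psi(x-a-tu)$ at $t=0$ up to degree $s-1$. The Taylor polynomial is annihilated by $S$, and the integral remainder is annihilated by $S_0$. Hence
\[
|\psi*S(x)|\le Ch^{s-1}\int_{-C_0h}^{C_0h}|\partial_u^s\psi(x-a-tu)|\,dt .
\]
Moreover $f_\nu\ge\psi(\cdot-x_{i_0})/C_0$. The Cauchy--Schwarz inequality and $\HF$ give the result as soon as $2C_0h\le\eta$.
\end{proof}

\subsection{A difference formula with alternating weights}

\begin{lemma}\label{lem:formula}
Let $1\le r\le N-1$ and $t_r\ne0$, and put $T_h(Q)=\sum_{j=0}^rt_jh^{r-j}Q^{(j)}(0)/j!$. Let $q_0(z)=\prod_{i=1}^N(z-i)$, and let $\theta_0$ be a root of $q_0^{(r)}$. For small $h$ there are nodes $z_i=i-\theta_h$, with $\theta_h\to\theta_0$, and weights $\omega_i$ such that
\[
\sum_{i=1}^N\omega_iQ(z_i)=T_h(Q)\qquad\text{whenever }\deg Q\le N .
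\]
As $h\to0$, each $\omega_i$ tends to a nonzero limit with the sign of $(-1)^{N-i}\,t_r\,q_0^{(r+1)}(\theta_0)$.
\end{lemma}

\begin{proof}
The $N-r$ roots of $q_0^{(r)}$ are real and simple. As $h\to0$, the function $\theta\mapsto T_h(q_0(\cdot+\theta))$ converges locally uniformly to $t_rq_0^{(r)}(\theta)/r!$, which changes sign at $\theta_0$. So it has a root $\theta_h\to\theta_0$. Let $L_i$ be the Lagrange basis at the nodes $z_i$, and put $\omega_i=T_h(L_i)$. The formula is exact in degree less than $N$. It is also exact on $q_0(\cdot+\theta_h)$, where both sides vanish. Hence it is exact up to degree $N$.

To find the limits, put $q=q_0(\cdot+\theta_0)=\sum_ja_jz^j$ and $\bar z_i=i-\theta_0$. Fix $i$, and write $q(z)/(z-\bar z_i)=\sum_jb_jz^j$. Then $\omega_i\to t_rb_r/q'(\bar z_i)$, and $q'(\bar z_i)$ has the sign $(-1)^{N-i}$. Comparing coefficients gives $0=a_r=b_{r-1}-\bar z_ib_r$ and $a_{r+1}=b_r-\bar z_ib_{r+1}$. Therefore
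\[
b_r\,a_{r+1}=b_r^2-b_{r-1}b_{r+1}.
\]
Let $P$ be the $(r-1)$-th derivative of $q(z)/(z-\bar z_i)$. It is nonconstant with simple real roots, so it satisfies Laguerre's inequality $P'^2-PP''>0$ on $\RR$. At $0$ this reads $b_r^2>\frac{r+1}{r}b_{r-1}b_{r+1}$, which implies $b_r^2>b_{r-1}b_{r+1}$. Thus $b_r$ is nonzero and has the sign of $a_{r+1}$, which is that of $q_0^{(r+1)}(\theta_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

In each case we construct a signed measure $\sigma$ on $K$ with at most $k$ atoms of each sign and total variation at most $1$. We let $\nu$ and $\nu'$ be its positive and negative parts.

\paragraph{Item $(i)$.}
Take $a=0$, any unit vector $u$, and
\[
\sigma=2^{-2k}\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}\delta_{ihu}.
\]
Then $c=0$, so $f_\nu-f_{\nu'}=\psi*\sigma$ and $G_\nu-G_{\nu'}=\sigma$. The measure $\sigma$ vanishes on polynomials of degree less than $2k-1$. In the conclusion below, we read $s=2k-1$ for this item.

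\paragraph{Item $(ii)$, type II(a).}
Let $w_i=2^{-2k}(-1)^i\binom{2k}{i}$ and $\sigma=\sum_{i=1}^{2k}w_i\delta_{a+ihu}$. Then $c=-w_0$, and
\[
G_\nu-G_{\nu'}=\sigma-c\delta_a=\sum_{i=0}^{2k}w_i\delta_{a+ihu}
\]
vanishes on polynomials of degree less than $2k$.

\paragraph{Item $(ii)$, types I and II(b).}
Let $r=r_a$, and let $u$ and $t_j$ be as in \eqref{eq:dir}. Apply Lemma \ref{lem:formula} with $N=s-1$; the condition $r\le N-1$ is part of Definition \ref{def:type}. For a small fixed $\kappa>0$, put
\[
c=\kappa h^r,\qquad\sigma_a=\kappa\sum_{i=1}^N\omega_i\,\delta_{a+hz_iu}.
\]
Then $\sigma_a-cT_a$ vanishes on polynomials of degree at most $N=s-1$. The weights of $\sigma_a$ alternate in sign, and are bounded away from zero as $h\to0$.

For type I, we have $N=2k$ and we take $\sigma=\sigma_a$. It has $k$ atoms of each sign.

For type II(b), we have $N=2k-1$ and we take $\sigma=\sigma_a+c\tau_b\delta_b$. Here $\sigma_a$ has $k$ atoms with the sign of $t_rq_0^{(r+1)}(\theta_0)$, and $k-1$ with the opposite sign. So we need
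\[
\tau_b\,t_r\,q_0^{(r+1)}(\theta_0)<0 .
\]
If $r\le2k-3$, then $q_0^{(r)}$ has at least two roots, and $q_0^{(r+1)}$ has opposite signs at consecutive roots. A suitable $\theta_0$ therefore exists. If $r=2k-2$, then $q_0^{(r+1)}$ is a positive constant, and $\tau_bt_r=\tau_b\tau_a(u)<0$ by the definition of type II(b).

In both types, $\sigma(1)=cT(1)=c$, as required. Hence $f_\nu-f_{\nu'}=\psi*(\sigma_a-cT_a)$. These pairs are not degenerate, so $G_\nu-G_{\nu'}=\sigma$.

\paragraph{Conclusion.}
In every case the atoms lie in $K$ for small $h$, and Lemma \ref{lem:chi} gives $\chi^2\le Ch^{2s}$. The measure $G_\nu-G_{\nu'}$ has an atom $x_0$ whose weight is bounded away from zero, and whose distance to the other atoms is at least $h$. Testing with $(h/2-\|x-x_0\|)_+$ gives $\|G_\nu-G_{\nu'}\|_W\ge h/C$. For type I, we also have $\Lambda(\nu)-\Lambda(\nu')=\kappa h^r$. Take $h=h_0n^{-1/(2s)}$ with $h_0$ small, and apply \eqref{eq:lecam}. \qed

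\subsection{Proofs of Theorem \ref{th:lowerw} and Proposition \ref{prop:near}}

For Theorem \ref{th:lowerw}, use the type I construction with $N=2$ and $r=1$. Then $\theta_0=3/2$, and the nodes $z_i$ tend to $\pm1/2$. The two parameters $(\lambda,\mu)$ and $(\lambda',\mu')$ satisfy
\[
\lambda\asymp\lambda'\asymp1,\qquad\|\mu-a\|\asymp\|\mu'-a\|\asymp h,\qquad\|\mu-\mu'\|=h,\qquad|\lambda-\lambda'|=\kappa h .
\]
With $h=h_0n^{-1/6}$, inequality \eqref{eq:lecam} and Jensen's inequality bound both risks from below by $h^{2\beta+2}/C$. This is of order $n^{-(1+\beta)/3}$. \qed

\medskip
For Proposition \ref{prop:near}, keep the same measures $\nu,\nu'$ as in the type I construction, and replace the baseline by $\tilde\phi$. The difference of the two densities becomes $\psi*(\sigma-cT)-c(\tilde\phi-\phi)$. The lower bound on $f_\nu$ used in Lemma \ref{lem:chi} does not involve the baseline. Hence $\chi^2\le C(h^{4k+2}+\zeta^2h^{2r_a})$. Take $h=h_0\min\{n^{-1/(4k+2)},(\zeta^2n)^{-1/(2r_a)}\}$ and apply \eqref{eq:lecam}. \qed

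\begin{thebibliography}{99}

\bibitem{DHN} D. Do, N. Ho and X. Nguyen. Beyond black box densities: parameter learning for the deviated components. \emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem{DNNH} D. Do, H. Nguyen, K. Nguyen and N. Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. \emph{Advances in Neural Information Processing Systems} 36, 2023. arXiv:2301.11808.

\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51 (2023), 62--95.

\bibitem{GKMM} S. Gadat, J. Kahn, C. Marteau and C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020), 1391--1418. arXiv:1604.00306.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46 (2018), 2844--2870.

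\bibitem{HN} N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44 (2016), 2726--2755.

\bibitem{LBRH} D. Le, N. Bariletto, A. Rinaldo and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

\bibitem{SV} B. Sadiq and D. Viswanath. Finite difference weights, spectral differentiation, and superconvergence. \emph{Math. Comp.} 83 (2014), 2403--2427.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WMN} Y. Wei, S. Mukherjee and X. Nguyen. Minimum $\Phi$-distance estimators for finite mixing measures. arXiv:2304.10052, 2023.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

\end{thebibliography}

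\end{document}
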